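# Optimal Use of Spatial Correlation in Sketched Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unbiased estimation of the mean of $n$ vectors in $\mathbb R^d$ when the node holding each vector sends $k$ linear measurements of it. Jhunjhunwala et al. found the best estimator in their Rand-$k$-Spatial family for a known correlation between the vectors. We determine the best error guarantee over all linear encoders and all unbiased decoders, exactly, for every $n$, $k$, $d$ and correlation. For nodes that act independently, we give a scheme that runs in time linear in $d$. Under positive correlation it has strictly smaller error than every Rand-$k$-Spatial estimator and, in high dimension, than its successor Rand-Proj-Spatial. Its communication is within a factor $1+1/n$ of optimal among i.i.d. isotropic encoders. Finally, $O(n/\varepsilon)$ extra numbers per node remove the need to know the correlation, at a cost of a factor $1+\varepsilon$ in error. They also let the server exploit the whole Gram matrix of the data.

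## 1 Introduction

Distributed gradient descent, power iteration and K-Means all require a server to average vectors held by remote nodes. Bandwidth is usually the bottleneck, so each node sends a short summary of its vector. In Rand-$k$ sparsification, this summary consists of $k$ random coordinates.

Vectors at different nodes are often similar. Jhunjhunwala et al. [1] exploited this by reweighting each coordinate according to the number of nodes that report it. Their main theorem identifies the best weights for a given correlation. Jiang, Sharma and Joshi [2] improved the scheme by replacing coordinates with subsampled randomized Hadamard transforms (SRHT). Szlendak, Tyurin and Richtárik [3] instead coordinated the coordinates that the nodes send.

Each of these works analyzes a particular family of schemes. This leaves open how small the error can be, how much of the gain is available without coordination, and whether the correlation must be known. We address these three questions.

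### 1.1 Main Contributions

In Section 3 we reduce the best unbiased error of an encoder to one spectral quantity. This leads to the following results.

1. *Independent nodes.* In Section 4 we propose Rand-Block-Spatial. We prove a closed-form error bound in finite dimension and show that the scheme strictly improves on [1] and, for large $d$, on [2]. A lower bound matches it up to a factor $1+1/n$ in communication.
2. *Coordinated nodes.* In Section 5 we find the exact optimum over all linear encoders and unbiased decoders. This proves that Perm$K$ [3] is optimal in its two basic settings. When $nk/d\in(1,n-1)$ is not an integer, every coordinate sparsifier is suboptimal under positive correlation.
3. *Unknown correlations.* In Section 6 we give an unbiased estimator that needs no side information and competes with an oracle that knows the full Gram matrix. Its error can be arbitrarily small on inputs for which the estimators of [1, 2, 3] gain nothing over Rand-$k$.

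### 1.2 Related Work

The closest work is Rand-Proj-Spatial [2]. It introduced the decoder (2) below and proposed using the weights of [1] in it. It gives explicit error formulas for identical and for uncorrelated vectors, and studies intermediate correlations by simulation. Coordinated masks appear in [3, 4]. Correlation-aware quantizers [5, 6] work under a bit budget and are nonlinear, so our lower bounds do not cover them. The need to know the correlation in [1, 2] is pointed out in [6].

Several of our tools come from other areas. Differentiating a resolvent along the unitary group is a standard method in random matrix theory [7]. Theorem 3 adapts Mourtada's leverage-score argument for least squares [8]. Theorem 4 combines three ideas: the description of scalar sums of projections [9], the construction of tight fusion frames [10], and the structure of frame potential minimizers [11]. We reprove the parts that we need. Theorem 6 is an instance of the principle that sketching acts as ridge regularization [12].

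## 2 Problem Formulation

**System Model and Notation.** Let $n\ge2$ and $0<k<d$. Node $i$ holds an arbitrary $x_i\in\mathbb R^d$, and the server wants $\bar x=\frac1n\sum_i x_i$. We write $p=k/d$, $s=nk/d$ and $\omega=d/k-1$. The symbol $\tau$ denotes trace divided by dimension. As in [1], we measure correlation through

$$R_1=\sum_i\|x_i\|^2,\qquad R_2=\sum_{i\ne j}\langle x_i,x_j\rangle,\qquad t=\frac{R_2}{(n-1)R_1}\in\Big[-\frac1{n-1},1\Big].\tag{1}$$

With $c=1+(n-1)t$, we have $\|\bar x\|^2=cR_1/n^2$. The endpoints are the degenerate cases $\bar x=0$ and $x_1=\dots=x_n$. Statements about a given $t$ refer to the open interval.

**Encoders and Decoders.** An *encoder* is a random tuple of $k\times d$ matrices $G_1,\dots,G_n$, independent of the data and known to the server. Node $i$ sends $G_ix_i$. Without loss of generality each $G_i$ has orthonormal rows, and we set
$$P_i=G_i^\top G_i,\qquad S=\sum_iP_i.$$
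A *decoder* is any function $\hat x$ of the matrices and messages, possibly nonlinear or randomized. It is *unbiased* if $\mathbb E\hat x=\bar x$ for every input.

An encoder is *symmetric* if the law of $(P_1,\dots,P_n)$ is invariant under permutations of the nodes and under simultaneous conjugation by some group $\Gamma\subset O(d)$ with which only scalar matrices commute. Rand-$k$ is symmetric, with $\Gamma$ the signed permutations. In the SRHT encoder, each node independently takes $k$ distinct random rows of the normalized Walsh–Hadamard matrix and randomizes the column signs. It is symmetric, with $\Gamma$ generated by sign changes and XOR shifts of the coordinates.

For a function $T$ with $1/T$ bounded on $[0,n]$, the *spectral decoder* is

$$\hat x_T=\frac{T(S)^{-1}\sum_iP_ix_i}{\mathbb E\,\tau\big(S\,T(S)^{-1}\big)},\tag{2}$$

provided the denominator is nonzero. With Rand-$k$ this is the Rand-$k$-Spatial family, and with SRHT it is Rand-Proj-Spatial. The main theorem of [1] states that for Rand-$k$ the best choice is $T_t(m)=1+t(m-1)$.

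**Estimation Error Metric.** The mean squared error (MSE) is $\mathbb E\|\hat x-\bar x\|^2$, and the *normalized error* is $n^2\,\mathrm{MSE}/R_1$. Plain Rand-$k$ has normalized error $\omega$. A *guarantee* for a scheme is a real concave function $\phi$ on $[-\frac1{n-1},1]$ such that

$$\mathbb E\|\hat x-\bar x\|^2\le \phi(t)\,R_1/n^2\quad\text{for every input, where $t$ is the correlation of that input.}\tag{3}$$

The error formula of [1] and the AB inequality of [3] are guarantees with $\phi$ affine.

## 3 The Best Decoder for a Given Encoder

For any encoder, define

$$f_t(m)=\frac{m}{1+t(m-1)},\qquad F(t)=\mathbb E\,\tau\big(f_t(S)\big),\qquad e(t)=\frac n{F(t)}-c.\tag{4}$$

All proofs are in Appendix A.

**Theorem 1 (Optimal Decoding).**

(a) *For a symmetric encoder, every spectral decoder is unbiased, and its normalized error is an affine function of the input's correlation. On every input of correlation $t$ this error is at least $e(t)$, with equality for $T=T_t$.*

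(b) *For any encoder and any unbiased decoder, every guarantee satisfies $\phi(t)\ge e(t)$. If the decoder is linear in the messages, some input of correlation exactly $t$ has normalized error at least $e(t)$.*

The weights of [1] are therefore optimal even against nonlinear decoders, and it remains to choose the encoder. For $t>0$ the function $f_t$ is concave, while $\tau(S)=s$ is fixed. A good encoder thus makes the spectrum of $S$ as flat as possible.

## 4 Improving Rand-$k$-Spatial with Independent Nodes

**The Rand-Block-Spatial estimator.** Let $d$ and $k$ be even, and write $d=2LN$ and $k=2L\ell$ with $L,N,\ell$ integers. Identify $\mathbb R^d$ with $L$ copies of $\mathbb C^N$. In each copy, each node independently draws a uniformly random complex subspace of dimension $\ell$ and sends the coordinates of its projection. The server applies (2) with $T=T_t$. This encoder is symmetric, with $\Gamma$ generated by blockwise unitaries, block permutations and complex conjugation.

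If $k$ divides $d$, we can take $\ell=1$ and $N=d/k$. A node then computes one complex inner product per block, in total time $O(d)$. The server solves $k/2$ linear systems of size $\min(n,d/k)$, in total time $O(nd\min(n,d/k))$. The constant $F(t)$ depends only on $n$, $d/k$ and $t$, and is computed once.

For $0<t<1$, the function

$$\sigma_t(y)=\frac{c}{c+y}+\frac{(n-1)(1-t)}{1-t+y}\tag{5}$$

decreases strictly from $n$ to $0$ on $[0,\infty)$. Let $\eta(t,s)$ solve $\sigma_t(\eta)=s$, and put $\eta(t,s)=0$ for $s\ge n$. For $s<n$ and $\omega=n/s-1$,

$$\eta(t,s)=\tfrac12\Big[\omega-1-(n-2)t+\sqrt{\big(\omega-1-(n-2)t\big)^2+4\omega c(1-t)}\Big].\tag{6}$$

**Theorem 2 (Rand-Block-Spatial Estimation Error).** *For $0<t<1$ and every choice of $L,N,\ell$,*
$$e_{\rm Block}(t)<\eta(t,s)<e_{{\rm Rand}\text{-}k}(t).$$
*If $n$ and $d/k$ are fixed and $d\to\infty$ through powers of two, then $e_{\rm SRHT}(t)\to\eta(t,s)$.*

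**Comparison with Rand-$k$-Spatial.** By Theorem 1(a), our estimator beats every member of that family on every input with $0<t<1$. The ratio of the errors is unbounded. Indeed, for $s>1$, (5) gives $\eta\le(1-t)(n-s)/(s-1)$, which vanishes as $t\to1$. In the same limit, $e_{{\rm Rand}\text{-}k}(t)$ tends to $n(1-p)^n/(1-(1-p)^n)>0$.

**Comparison with Rand-Proj-Spatial.** Theorem 2 gives the high-dimensional error of [2] at intermediate correlations. For fixed $N$ and $\ell$, the value $e_{\rm Block}(t)$ does not depend on $d$ and lies strictly below that limit. So for each $t\in(0,1)$ and all large $d$, our estimator beats Rand-Proj-Spatial with any $T$, on every input of correlation $t$. It also avoids the eigendecomposition of a $d\times d$ matrix. The margin in error may be small, and the next result shows that little room is left.

**Theorem 3 (Lower Bound for Independent Nodes).** *Suppose $P_1,\dots,P_n$ are i.i.d. and isotropic, meaning $\mathbb EP_i=pI$. Then for $0<t<1$,*
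$$e(t)\ge\eta\big(t,(1+\tfrac1n)s\big).$$

Isotropy says that $x\mapsto(d/k)P_ix$ is an unbiased compressor. Hence Rand-Block-Spatial with $(1+1/n)k$ measurements, rounded up to an even number, is at least as good as the guarantee of any such encoder with $k$ measurements and any unbiased decoder.

## 5 Improving Rand-$k$-Spatial with Coordinated Nodes

We now allow the $G_i$ to be dependent, for example through a shared seed. The ideal $S=sI$ cannot always be achieved, and the obstruction is described by the following closed set from [9]. Let $\alpha_0=0$ and $\alpha_{j+1}=n/(n-\alpha_j)$. Put $\Sigma_2=\{0,1,2\}$, $\Sigma_3=\{0,1,\frac32,2,3\}$, and
$$\Sigma_n=\{y:y(n-y)\ge n\}\cup\{\alpha_j,\ n-\alpha_j:j\ge0\}\qquad(n\ge4).$$
For $n\ge4$ this set contains $[2,n-2]$. If $s\notin\Sigma_n$, let $s_-<s<s_+$ be its neighbors in $\Sigma_n$, and write $s=\theta s_-+(1-\theta)s_+$.

**Theorem 4 (Minimum MSE over All Schemes).** *The minimum of $\phi(t)$ over all encoders, unbiased decoders and guarantees $\phi$ is*

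$$e^*(t)=\begin{cases}\omega\,\big(1+(n-1)t\big), & t\le0,\\[2pt] \omega\,(1-t), & t>0,\ s\in\Sigma_n,\\[2pt] \dfrac{n}{\theta f_t(s_-)+(1-\theta)f_t(s_+)}-c, & t>0,\ s\notin\Sigma_n.\end{cases}\tag{7}$$

*It is attained by an explicit symmetric encoder, which depends on $t$ only through its sign, together with the decoder $\hat x_{T_t}$. Among linear unbiased schemes, $e^*(t)$ is also the minimax normalized error over inputs of correlation $t$.*

In the first two cases the optimal decoder is simply $\frac1s\sum_iP_ix_i$. For $2\le s\le n/2$, each optimal measurement involves at most two coordinates.

**Comparison with Perm$K$.** When $nk=d$, or when $k=1$ and $d$ divides $n$, Perm$K$ has normalized error $\omega(1-t)$ [3]. Theorem 4 shows that this is optimal for $t\ge0$. On the other hand, any scheme that sends coordinates gives $S$ an integer spectrum. By strict concavity of $f_t$, such a scheme is strictly suboptimal when $t>0$ and $s\in(1,n-1)$ is not an integer.

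**Numerical illustration.** The table evaluates our formulas at $n=10$ and $k/d=0.1$, the simulation setting of [1]. Plain Rand-$k$ has normalized error $9$.

| Normalized error | $t=0.5$ | $t=0.9$ | $t=0.99$ |
|---|---|---|---|
| Best Rand-$k$-Spatial [1] | 7.79 | 5.90 | 5.41 |
| Rand-Block-Spatial, upper bound (Theorem 2) | 7.36 | 3.29 | 0.99 |
| I.i.d. isotropic nodes, lower bound (Theorem 3) | 6.51 | 2.66 | 0.57 |
| Optimum over all schemes (Theorem 4) | 4.50 | 0.90 | 0.09 |

## 6 Improving Rand-$k$-Spatial by Learning the Correlations

The decoder $\hat x_{T_t}$ generally needs $t$. It also ignores everything else about the Gram matrix $K=(\langle x_i,x_j\rangle)_{i,j}$. We remove both restrictions for any symmetric encoder, including Rand-$k$.

**The Gram decoder.** Factor $K=AA^\top$, where $A\in\mathbb R^{n\times r}$ has rank $r$ and rows $a_i^\top$. Then $x_i=Za_i$ for a unique $Z\in\mathbb R^{d\times r}$. Stack the columns of $Z$ into $z\in\mathbb R^r\otimes\mathbb R^d$.

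Let $Q$ be the orthogonal projection onto $\sum_i a_i\otimes\operatorname{range}(P_i)$. Since $\langle a_i\otimes u,z\rangle=\langle u,x_i\rangle$, knowing the messages is equivalent to knowing $Qz$. By symmetry, $\mathbb EQ=\Lambda\otimes I$ for an $r\times r$ matrix $\Lambda$. It is positive definite because $\|a_i\|^2\Lambda\succeq p\,a_ia_i^\top$ for all $i$. With $b=\frac1n\sum_ia_i$, define

$$\hat x_K=(b^\top\Lambda^{-1}\otimes I)\,Qz,\qquad \mathcal E(K)=b^\top(\Lambda^{-1}-I)b.\tag{8}$$

Neither depends on the choice of $A$, and both are zero if $K=0$. The same recipe defines $\hat x_{K'}$ for any positive semidefinite $K'$ with the same range as $K$.

**The Gram-Adaptive estimator.** Each node also sends $\Omega x_i$, where $\Omega\in\mathbb R^{m\times d}$ is shared, independent of the encoder, and has i.i.d. $\mathcal N(0,1/m)$ entries. The server forms the Gram matrix $\hat K$ of these vectors and outputs $\hat x_{\hat K}$.

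**Theorem 5 (Gram-Adaptive Estimation Error).** *Fix a symmetric encoder.*

(a) *On every input with Gram matrix $K$, the estimate $\hat x_K$ has mean $\bar x$ and MSE $\mathcal E(K)\le e(t)R_1/n^2$. No unbiased decoder for this encoder has average MSE below $\mathcal E(K)$ on centered Gaussian inputs with covariance $K\otimes I/d$.*

(b) *There is an absolute constant $C$ such that, for $m\ge2n+8$, the Gram-Adaptive estimator is unbiased and satisfies, on every input,*
$$\mathbb E\|\hat x_{\hat K}-\bar x\|^2\le\Big(1+\frac{Cn}m\Big)\mathcal E(K).$$

The overhead $m$ does not depend on $d$ or $k$. The next theorem shows how far $\mathcal E(K)$ can fall below $e(t)R_1/n^2$.

**Theorem 6 (Error for a General Gram Matrix).** *Fix $n$, $p$ and $K\succ0$, and use the block encoder with $L=1$. There is a unique positive diagonal matrix $D$ with $[K(K+D)^{-1}]_{ii}=p$ for all $i$, and*
$$\lim_{d\to\infty}\mathcal E(K)=\operatorname{tr}(D)/n^2.$$

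**A two-cluster case study.** Suppose $K$ is invariant under a transitive group of node permutations and has eigenvalues $\mu_1\ge\dots\ge\mu_n$. Uniqueness gives $D=\kappa I$, where $\sum_j\mu_j/(\mu_j+\kappa)=s$. Bounding the first $q$ terms by $1$ and the others by $\mu_j/\kappa$ gives
$$\lim_{d\to\infty}\mathcal E(K)\le\frac{\sum_{j>q}\mu_j}{n(s-q)}\qquad\text{for every integer }0\le q<s.$$

For example, let $\epsilon\in\{\pm1\}^n$ have sum zero, and take $K=\frac1n\mathbf 1\mathbf 1^\top+(1-\frac1n)\epsilon\epsilon^\top+\delta I$. Here $R_2=0$, so every spectral decoder with a symmetric encoder has MSE at least $\omega/n$. For $s>2$ our limit is at most $\delta/(s-2)$, which vanishes with $\delta$. This is consistent with Theorem 4, which concerns the worst input of a given correlation.

## 7 Conclusion

We determined the optimal guarantee for unbiased mean estimation from linear sketches, gave a fast and nearly optimal scheme for independent nodes, and removed the need to know the correlation. Theorem 3 leaves a factor $1+1/n$ in communication and assumes identical isotropic encoders. Our decoders treat the expectations $F(t)$ and $\Lambda$ as exactly computable, and we do not give a fast algorithm for $\Lambda$. We have not evaluated the schemes experimentally.

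## References

[1] D. Jhunjhunwala, A. Mallick, A. Gadhikar, S. Kadhe, G. Joshi. Leveraging spatial and temporal correlations in sparsified mean estimation. NeurIPS, 2021.

[2] S. Jiang, P. Sharma, G. Joshi. Correlation aware sparsified mean estimation using random projection. NeurIPS, 2023.

[3] R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.

[4] L. Condat, I. Agarský, P. Richtárik. Provably doubly accelerated federated learning. arXiv preprint, 2022.

[5] A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. ICML, 2022.

[6] H. Vardhan, A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. TMLR, 2025. arXiv:2601.18950.

[7] L. Pastur, V. Vasilchuk. On the law of addition of random matrices. Comm. Math. Phys., 2000.

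[8] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann. Statist., 2022.

[9] S. Kruglyak, V. Rabanovich, Yu. Samoilenko. On sums of projections. Funct. Anal. Appl., 2002.

[10] P. Casazza, M. Fickus, D. Mixon, Y. Wang, Z. Zhou. Constructing tight fusion frames. Appl. Comput. Harmon. Anal., 2011.

[11] P. Massey, M. Ruiz, D. Stojanoff. The structure of minimizers of the frame potential on fusion frames. arXiv:0811.3159.

[12] D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani. Asymptotics of the sketched pseudoinverse. SIAM J. Math. Data Sci., 2024.

[13] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab., 2013.

[14] G. Anderson, B. Farrell. Asymptotically liberating sequences of random unitary matrices. Adv. Math., 2014.

[15] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

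[16] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

## A Proof of Theoretical Results

We use three published facts.

**Fact 1** [13, Corollary 17]. A real function of independent Haar unitaries in $U(N)$ that is $\rho$-Lipschitz in the Frobenius norm has variance $O(\rho^2/N)$.

**Fact 2** [14, Proposition 2.6, §2.9.5, Corollary 3.2]. Let $E_1,\dots,E_n$ be deterministic projections of normalized trace $p$. Let $U_1,\dots,U_n$ be either independent Haar unitaries, or $U_i=D_i\mathsf H\Pi$. Here $\mathsf H$ is a normalized Hadamard matrix, the $D_i$ are uniform diagonal sign matrices, and $\Pi$ is a uniform signed permutation, all independent. In both cases the $U_iE_iU_i^*$ are asymptotically free. In particular, for each $j$, $\mathbb E\tau\big((\sum_iU_iE_iU_i^*)^j\big)$ converges as the dimension grows, to a limit depending only on $n,p,j$.

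**Fact 3** [15, Theorem II.13; 16, Proposition 10.4]. Consider an $m\times n$ standard Gaussian matrix with $m\ge n+4$. Its singular values lie within $\sqrt n+u$ of $\sqrt m$ with probability at least $1-2\exp(-u^2/2)$. For $u\ge1$, the smallest is below $(m-n+1)/(3u\sqrt m)$ with probability at most $u^{-(m-n+1)}$.

### A.1 Proof of Theorem 1

**Part (a).** Put $h=T(S)^{-1}$ and $\beta=\mathbb E\tau(Sh)$. By symmetry, $\mathbb E[hP_i]$ is scalar and independent of $i$. It therefore equals $(\beta/n)I$, which proves unbiasedness.

Likewise, $\mathbb E[P_ih^2P_j]$ equals $\gamma_1I$ for $i=j$ and $\gamma_2I$ for $i\neq j$. Taking traces and summing gives
$$n\gamma_1=\mathbb E\tau(Sh^2),\qquad n\gamma_1+n(n-1)\gamma_2=\mathbb E\tau(S^2h^2).$$
Hence, on an input of correlation $t$,
$$\beta^2\,\mathbb E\|\hat x_T\|^2=\gamma_1R_1+\gamma_2R_2=\frac{R_1}n\,\mathbb E\tau\big(S\,T_t(S)\,h^2\big).$$
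This shows that the normalized error is affine in $t$. Since $T_t>0$ on $[0,n]$, Cauchy–Schwarz gives $\beta^2\le F(t)\,\mathbb E\tau(ST_t(S)h^2)$, with equality for $T=T_t$. Thus $\mathbb E\|\hat x_T\|^2\ge R_1/(nF(t))$. Subtracting $\|\bar x\|^2=cR_1/n^2$ proves (a).

**Part (b).** Draw a centered Gaussian input with covariance $((1-t)I+t\mathbf 1\mathbf 1^\top)\otimes I_d$. Then
$$\mathbb ER_1=nd,\qquad \mathbb ER_2=n(n-1)td,\qquad \mathbb E\|\bar x\|^2=cd/n.$$
Stack the $G_i$ into $G\in\mathbb R^{nk\times d}$ and the messages into $y$. Given $G$, we have $\operatorname{Cov}(y)=(1-t)I+tGG^\top$ and $\operatorname{Cov}(\bar x,y)=(c/n)G^\top$. So $\mu=\mathbb E[\bar x\mid G,y]$ satisfies
$$\mathbb E\|\mu\|^2=\frac{c^2}{n^2}\,\mathbb E\operatorname{tr}\Big[G^\top\big((1-t)I+tGG^\top\big)^{-1}G\Big]=\frac{c^2}{n^2}\,dF(t).$$

We may assume $\mathbb E\|\hat x\|^2<\infty$. Unbiasedness gives $\mathbb E\langle\hat x,\mu\rangle=\mathbb E\langle\hat x,\bar x\rangle=cd/n$. By Cauchy–Schwarz, $\mathbb E\|\hat x\|^2\ge d/F(t)$. Therefore
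$$\mathbb E\|\hat x-\bar x\|^2\ge e(t)\,d/n.\tag{9}$$
Let $t'$ be the correlation of the random input. Jensen's inequality with weights proportional to $R_1$ gives $\mathbb E[R_1\phi(t')]\le nd\,\phi(t)$. Together with (3) and (9), this yields $\phi(t)\ge e(t)$.

For a linear decoder the MSE is a quadratic form in the input, so (9) holds for every input law with the same second moments. Rescale the independent Gaussian components $\bar x$ and $(x_i-\bar x)_i$ to have squared norms exactly $cd/n$ and $(n-1)(1-t)d$. Each is spherically symmetric in its subspace, so second moments are unchanged. The new input always has $R_1=nd$ and correlation $t$, which proves the last claim. ∎

### A.2 Proof of Theorem 2

For any encoder and $0<t<1$, set
$$\lambda=\frac{1-t}t,\qquad H=(\lambda I+S)^{-1},\qquad V=\tau(SH)=1-\lambda\tau(H),\qquad v=\mathbb EV.$$
Write $e=e(t)$. Jensen's inequality gives $F(t)\le f_t(s)$, so $e\ge\omega(1-t)>0$. Since $v=tF(t)$,
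$$v=\frac{nt}{e+c},\qquad 1-v=\frac{e+1-t}{e+c},\qquad \lambda v=\frac{n(1-t)}{e+c}.$$
Substituting these values shows that
$$\sigma_t(e)=v+\frac{\lambda v(1-v/n)}{1-v}.\tag{10}$$
Define $\psi(y)=\lambda y(1-y/n)-(s-y)(1-y)$. Then $\psi(v)=(1-v)(\sigma_t(e)-s)$, so $\eta(t,s)-e$ has the same sign as $\psi(v)$.

**Case 1: the block encoder.** The value $F(t)$ does not depend on $L$, so take $L=1$ and work with complex $N\times N$ matrices. For skew-Hermitian $Y$, conjugating $P_i$ alone by $\exp(uY)$ preserves the joint law. Differentiating $\mathbb E[P_iH]$ at $u=0$ gives
$$\mathbb E\big[(YP_i-P_iY)H-P_iH(YP_i-P_iY)H\big]=0.$$
This identity is complex-linear in $Y$, so it holds for all $Y$. Take $Y$ to be the matrix unit $E_{jl}$, read off entry $(j,l)$, and sum using
$$\sum_{j,l}(X_1E_{jl}X_2)_{jl}=\operatorname{tr}X_1\operatorname{tr}X_2.\tag{11}$$
With $V_i=\tau(P_iH)$, which is real, we obtain
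$$\mathbb E\big[V_i-p\,\tau(H)-V_i^2+V_i\,\tau(H)\big]=0.$$
Sum over $i$, multiply by $\lambda$, and use $\sum_iV_i=V$. The result is $\mathbb E\psi(V)=\lambda\,\mathbb E\sum_i(V_i-V/n)^2$. Since $\psi$ is quadratic with leading coefficient $-(1+\lambda/n)$,
$$\psi(v)=\lambda\,\mathbb E\sum_i(V_i-V/n)^2+(1+\lambda/n)\operatorname{Var}V.\tag{12}$$

By strict concavity of $y/(\lambda+y)$, we have $V\ge s/(\lambda+n)$. Equality holds exactly when $S$ has spectrum in $\{0,n\}$, that is, when all $P_i$ coincide. So $V$ is a nonconstant continuous function of the subspaces, whose law has full support. Hence $\operatorname{Var}V>0$, and (12) gives $e<\eta(t,s)$.

**Case 2: Rand-$k$.** Let $\xi\sim\mathrm{Bin}(n-1,p)$, and put $g_0=\mathbb E(\lambda+\xi)^{-1}$ and $g_1=\mathbb E(\lambda+1+\xi)^{-1}$. Conditioning on whether a given node sends a given coordinate yields
$$v=sg_1,\qquad (1-v)/\lambda=pg_1+(1-p)g_0.$$
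Therefore
$$\frac{\psi(v)}{\lambda}=s(1-p)(g_1-g_0+g_0g_1)=-s(1-p)\operatorname{Cov}\Big(\frac1{\lambda+\xi},\frac1{\lambda+1+\xi}\Big).$$
Both functions of $\xi$ are strictly decreasing and $\xi$ is not constant, so the covariance is positive. Thus $e>\eta(t,s)$.

**Case 3: SRHT.** First consider the block encoder with $L=1$, $p$ fixed and $N\to\infty$. The $V_i$ have equal means. They are Lipschitz functions of Haar unitaries, with constants bounded in $N$. Fact 1 and (12) give $\psi(v)\to0$. Since $1-v\ge\lambda/(\lambda+n)$, it follows that $\sigma_t(e)\to s$, and so $e\to\eta(t,s)$.

For SRHT, $P_i=D_i\mathsf HE_i\mathsf HD_i$ with independent uniform coordinate projections $E_i$. Replacing every $E_i$ by $\Pi E_i\Pi^\top$ preserves the joint law. Apply Fact 2 conditionally on the $E_i$, and then bounded convergence. The expected moments of $S$ have the same limits as in the Haar case. Uniform polynomial approximation of $f_t$ on $[0,n]$ now gives $e_{\rm SRHT}(t)\to\eta(t,s)$. ∎

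### A.3 Proof of Theorem 3

We keep the notation of A.2. Following [8], add an independent copy $P_{n+1}=G_{n+1}^\top G_{n+1}$. Put
$$H'=(\lambda I+S+P_{n+1})^{-1},\qquad M=G_{n+1}HG_{n+1}^\top.$$
The Woodbury identity gives $G_{n+1}H'G_{n+1}^\top=M(I+M)^{-1}$. Independence and isotropy give $\mathbb E\operatorname{tr}M/k=\mathbb E\tau(H)=(1-v)/\lambda$. Call this number $g$.

Using $H'\preceq H$, then exchangeability, and then concavity of $y/(1+y)$,
$$v\le1-\lambda\,\mathbb E\tau(H')=(n+1)\,\mathbb E\tau(P_{n+1}H')\le(n+1)p\,\frac g{1+g}.$$
Rearranging and applying (10),
$$(1+\tfrac1n)s\ge v+\frac{\lambda v}{1-v}\ge\sigma_t(e).$$
The claim follows because $\sigma_t$ is decreasing. ∎

### A.4 Proof of Theorem 4

Call $n$ orthogonal projections on a nonzero finite-dimensional real space *tight of level $\alpha$* if they sum to $\alpha I$. Their ranks may differ. Part (i) below is due to [9], and the tight constructions in part (ii) follow [10].

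**Lemma 1 (Sums of Projections).**

(i) *Every level lies in $\Sigma_n$.*

(ii) *There are rank-$k$ projections $P_1,\dots,P_n$ on $\mathbb R^d$ such that $S=sI$ if $s\in\Sigma_n$, and $S$ has spectrum in $\{s_-,s_+\}$ otherwise.*

*Proof.* We use two operations on tight tuples.

- **(C)** Replace each $P_i$ by $I-P_i$. The level becomes $n-\alpha$.
- **(N)** Let $\alpha>1$, and stack orthonormal bases of the ranges as the rows of $G$. Then $GG^\top/\alpha$ is a projection of rank $d$ in dimension $\alpha d$. Write $\frac\alpha{\alpha-1}(I-GG^\top/\alpha)=G'G'^\top$ with $G'^\top G'=\frac{\alpha}{\alpha-1}I$. The diagonal blocks of $G'G'^\top$ are identities. So the row blocks of $G'$ define a tight tuple of level $\alpha/(\alpha-1)$, with the same ranks, in dimension $(\alpha-1)d$.

When all ranks equal $k$, (C) sends the pair $(d,k)$ to $(d,d-k)$, and (N) sends it to $(nk-d,k)$.

For $n\ge4$, the $\alpha_j$ increase to the smaller root of $y(n-y)=n$, which is at most $2$. Applying (C) and then (N) acts on levels in $[0,2]$ by the increasing map $\alpha\mapsto(n-\alpha)/(n-\alpha-1)$. This map sends $\alpha_j$ to $\alpha_{j+2}$.

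*Part (i).* Levels lie in $[0,n]$. None lies in $(\alpha_0,\alpha_1)=(0,1)$, because $\alpha I\succeq P_i$ for each $i$. None lies in $(\alpha_1,\alpha_2)=(1,\frac n{n-1})$, because (N) would produce a level above $n$. For $n\ge4$, applying (N) and then (C) carries a level in $(\alpha_{j+2},\alpha_{j+3})$ to one in $(\alpha_j,\alpha_{j+1})$. By induction none of these intervals contains a level. By (C), neither do their reflections about $n/2$. This proves (i), including for $n=2,3$.

*Part (ii).* By taking complements we may assume $s\le n/2$.

**Case 1: $s(n-s)<n$.** Here $\alpha_j\le s\le\alpha_{j+1}$ for some $j$, with $j=0$ if $n=2$ and $j\le1$ if $n=3$. The pairs $(d_0,k_0)=(1,0)$ and $(d_1,k_1)=(n,1)$ have tight tuples, given by zero projections and by the coordinate axes. Applying (C) and then (N) produces tight tuples of level $\alpha_j$ for the pairs defined by
$$(d_{j+2},k_{j+2})=\big((n-1)d_j-nk_j,\ d_j-k_j\big).$$
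The identity $d_jk_{j+1}-d_{j+1}k_j=1$ holds for $j=0,1$. It persists because the recursion has determinant $1$. Hence
$$(d,k)=(dk_{j+1}-kd_{j+1})\,(d_j,k_j)+(kd_j-dk_j)\,(d_{j+1},k_{j+1}).$$
Both coefficients are nonnegative integers, and one vanishes if $s\in\{\alpha_j,\alpha_{j+1}\}$. The corresponding direct sum is the required tuple.

**Case 2: $s(n-s)\ge n$.** This forces $n\ge4$, and is equivalent to $nk(d-k)-d^2\ge0$. For $d>0$, the latter inequality implies $0<k<d<nk$. Both operations are involutions on such pairs, and they preserve $nk(d-k)-d^2$. Operation (C) decreases $k$ when $s>n/2$, and (N) decreases $d$ when $s<2$. By descent on $d+k$, it suffices to treat $2\le s\le n/2$.

Let $u_1,\dots,u_d$ be the standard basis. Put $\zeta_j=js-\lfloor js\rfloor$ and $m_j=\lfloor js\rfloor-\lfloor(j-1)s\rfloor\ge2$, and note that $\zeta_0=\zeta_d=0$. For $j=1,\dots,d$ in turn, list the two unit vectors
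$$\sqrt{1-\zeta_{j-1}/2}\;u_j\pm\sqrt{\zeta_{j-1}/2}\;u_{j-1},$$
followed by $m_j-2$ copies of $u_j$. The list has $nk$ vectors. Their outer products sum to a diagonal matrix with entries
$$(2-\zeta_{j-1})+(m_j-2)+\zeta_j=s.$$
Coordinate $j$ appears only within $m_j+2\le\lceil n/2\rceil+2\le n$ consecutive vectors. Dealing the list cyclically to the $n$ nodes therefore gives each node $k$ unit vectors with disjoint supports. The projections onto their spans sum to $sI$. ∎

By Theorem 1, it now suffices to maximize $\tau(f_t(S))$ over deterministic tuples of rank-$k$ projections. This maximum bounds $F(t)$ for every encoder. Conversely, randomly relabeling the nodes of a maximizer and conjugating by one shared random signed permutation gives a symmetric encoder that attains it.

**Case $t\le0$.** The function $f_t$ is convex on $[0,n]$, so $f_t(y)\le yf_t(n)/n=y/c$. Equality holds on the spectrum of $S$ when all $P_i$ coincide. The maximum is $s/c$, which gives $e^*=\omega c$.

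**Case $t>0$, $s\in\Sigma_n$.** Jensen's inequality bounds the maximum by $f_t(s)$, and Lemma 1(ii) attains this value. Thus $e^*=n/f_t(s)-c=\omega(1-t)$.

**Case $t>0$, $s\notin\Sigma_n$.** A maximizer exists by compactness. It minimizes $\operatorname{tr}H$, with $H$ as in A.2. Conjugating $P_i$ by $\exp(uY)$ for real skew-symmetric $Y$ and differentiating gives
$$\operatorname{tr}\big(Y(P_iH^2-H^2P_i)\big)=0.$$
The commutator is itself skew-symmetric, so it vanishes. Since $S$ is a function of $H^2$, every $P_i$ commutes with $S$. The tuple therefore restricts to a tight tuple on each eigenspace of $S$.

By Lemma 1(i), $S$ has no eigenvalue in $(s_-,s_+)$. Outside this interval, the concave function $f_t$ lies below the line through its values at $s_-$ and $s_+$. Since $\tau(S)=s$,
$$\tau(f_t(S))\le\theta f_t(s_-)+(1-\theta)f_t(s_+).$$
Lemma 1(ii) attains equality. ∎

### A.5 Proof of Theorem 5

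Assume $K\ne0$. Since $K$ is the true Gram matrix, $Z^\top Z=I$ and $\|\bar x\|=\|b\|$.

Consider square-integrable $d\times rd$ matrices $B$ that depend on the encoder, with inner product $\langle B,B'\rangle=\frac1d\mathbb E\operatorname{tr}(BB'^\top)$ and norm $\|B\|$. Put
$$B_0=b^\top\otimes I,\qquad B_*=(b^\top\Lambda^{-1}\otimes I)Q,\qquad \mathcal L=\{B:BQ=B,\ \mathbb EB=B_0\}.$$
Then $B_*\in\mathcal L$, and $\langle B,B_*\rangle=b^\top\Lambda^{-1}b$ for every $B\in\mathcal L$. So $B-B_*$ is orthogonal to $B_*$, and $B_*$ is the element of $\mathcal L$ with least norm. Also $\|B_*-B_0\|^2=\mathcal E(K)$.

Call $B$ *equivariant* if conjugating all $P_i$ by $\gamma\in\Gamma$ replaces $B$ by $\gamma B(I\otimes\gamma)^\top$. In that case the $d\times d$ blocks of $\mathbb E[B^\top B]$ are scalar, and $Z^\top Z=I$ gives $\mathbb E\|Bz\|^2=\|B\|^2$. So for equivariant $B\in\mathcal L$, the estimate $Bz$ has mean $\bar x$ and
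$$\mathbb E\|Bz-\bar x\|^2=\|B\|^2-\|b\|^2=\mathcal E(K)+\|B-B_*\|^2.\tag{13}$$

**Part (a).** Both $B_*$ and $F(t)^{-1}T_t(S)^{-1}\sum_ia_i^\top\otimes P_i$ are equivariant elements of $\mathcal L$. They represent $\hat x_K$ and $\hat x_{T_t}$. The first claim follows from (13) and Theorem 1(a).

For the second claim, let $z\sim\mathcal N(0,I/d)$ and $y=(b^\top\Lambda^{-1}\otimes I)z$. The conditional mean of $y$ given the encoder and messages is $B_*z$. For an unbiased decoder with finite second moment,
$$\mathbb E\langle\hat x,B_*z\rangle=\mathbb E\langle\bar x,y\rangle=b^\top\Lambda^{-1}b=\mathbb E\|B_*z\|^2.$$
Cauchy–Schwarz gives $\mathbb E\|\hat x\|^2\ge b^\top\Lambda^{-1}b$. Subtracting $\mathbb E\|\bar x\|^2=\|b\|^2$ proves the claim.

**Part (b).** Return to the fixed input. We have $\hat K=AWA^\top$, where $W=(\Omega Z)^\top\Omega Z$. The matrix $\Omega Z$ has i.i.d. $\mathcal N(0,1/m)$ entries, so $W\succ0$ almost surely. Condition on $\Omega$, and write $\mathbf W=W\otimes I$.

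Use the factor $AW^{1/2}$ of $\hat K$. This replaces $z$ by $\mathbf W^{-1/2}z$ and $\mathcal L$ by $\mathcal L\mathbf W^{1/2}$. By the least-norm property, $\hat x_{\hat K}=\hat Bz$, where $\hat B$ minimizes $\langle B,B\mathbf W\rangle$ over $\mathcal L$. Formula (8) shows that $\hat B$ is equivariant. Hence the estimator is unbiased, and (13) applies conditionally on $\Omega$.

Put $\Delta=\hat B-B_*$. Optimality gives $\langle\Delta,\hat B\mathbf W\rangle=0$ and $\langle\Delta,B_*\rangle=0$. Since $\mathbb E\Delta=0$, the matrix $\Delta$ is also orthogonal to $B_0(\mathbf W-I)$. Therefore
$$\langle\Delta,\Delta\mathbf W\rangle=-\langle\Delta,B_*\mathbf W\rangle=-\big\langle\Delta,(B_*-B_0)(\mathbf W-I)\big\rangle.$$
It follows that
$$\|\Delta\|^2\le\|W^{-1}\|_{\rm op}^2\,\|W-I\|_{\rm op}^2\;\mathcal E(K).$$

Apply Fact 3 to $\sqrt m\,\Omega Z$, padded with independent Gaussian columns if $r<n$. Padding can only widen the range of the singular values. For $m\ge2n+8$ we have $m-n+1\ge\max(m/2,11)$. Integrating the two tail bounds gives
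$$\mathbb E\|W-I\|_{\rm op}^4=O(n^2/m^2),\qquad \mathbb E\|W^{-1}\|_{\rm op}^4=O(1),$$
with absolute constants. By Cauchy–Schwarz, $\mathbb E_\Omega\|\Delta\|^2\le(Cn/m)\,\mathcal E(K)$. Now (13) completes the proof. ∎

### A.6 Proof of Theorem 6

**Uniqueness.** Write $D=\operatorname{diag}(\exp y_i)$. The equations for $D$ say that $y$ is a critical point of
$$\log\det(K+D)-(1-p)\sum_iy_i.$$
The determinant is a sum, over all subsets $\mathcal I\subset\{1,\dots,n\}$, of $\exp(\sum_{i\in\mathcal I}y_i)$ times a positive principal minor of $K$. Its logarithm is thus strictly convex, so there is at most one critical point.

**Existence and the limit.** Write $P_i=U_iU_i^*$ with Haar isometries $U_i\in\mathbb C^{N\times\ell}$. Put
$$U=\operatorname{diag}(U_1,\dots,U_n),\qquad \mathbf K=K\otimes I,\qquad \mathcal J=U(U^*\mathbf KU)^{-1}U^*.$$
Let $J$ be the $n\times n$ matrix of normalized traces of the blocks of $\mathcal J$. Since $Q=(A^\top\otimes I)\mathcal J(A\otimes I)$, we have $\Lambda=A^\top(\mathbb EJ)A$. Hence
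$$\mathcal E(K)=\frac1{n^2}\,\mathbf 1^\top\big((\mathbb EJ)^{-1}-K\big)\mathbf 1.\tag{14}$$

From $U^*\mathbf KU\preceq\|K\|_{\rm op}I$ and $Q\preceq I$, we get $(p/\|K\|_{\rm op})I\preceq J\preceq K^{-1}$. Because $U$ is block diagonal, cyclicity of the trace gives $\operatorname{tr}((E_{ii}\otimes I)\mathbf K\mathcal J)=\ell$. That is, $(KJ)_{ii}=p$.

Replace $U$ by $\exp(u\mathbf Y)U$, where $\mathbf Y=E_{ii}\otimes Y$ and $Y$ is skew-Hermitian. The law is unchanged, so differentiating $\mathbb E\mathcal J$ at $u=0$ gives
$$\mathbb E\big[(I-\mathcal J\mathbf K)\mathbf Y\mathcal J-\mathcal J\mathbf Y(I-\mathbf K\mathcal J)\big]=0.$$
Extend this to all $Y$ by linearity, and apply (11) in each block:
$$\mathbb E\big[(I-JK)E_{ii}J-JE_{ii}(I-KJ)\big]=0.\tag{15}$$

Since $\|(U^*\mathbf KU)^{-1}\|_{\rm op}\le\|K^{-1}\|_{\rm op}$, the entries of $J$ are Lipschitz in $U$, with constants bounded in $N$. By Fact 1, $J-\mathbb EJ\to0$ in $L^2$.

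Let $J_\infty$ be any limit point of $\mathbb EJ$, and put $D=J_\infty^{-1}-K\succeq0$. Pass to the limit in (15) and multiply on both sides by $J_\infty^{-1}$. This gives $DE_{ii}=E_{ii}D$ for every $i$, so $D$ is diagonal. Moreover $[K(K+D)^{-1}]_{ii}=p$. Thus $D_{ii}(J_\infty)_{ii}=1-p$, and $D_{ii}>0$. By uniqueness, $\mathbb EJ\to(K+D)^{-1}$, and (14) gives $\mathcal E(K)\to\operatorname{tr}(D)/n^2$. ∎
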